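\documentclass[11pt]{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\Ker}{\mathrm{Ker}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}

\title{Stochastic Dual Coordinate Ascent with ADMM:\\
Exponential Convergence without Strong Convexity\\
and the Exact Linearization Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We strengthen the convergence theorem of Suzuki (2013) for stochastic dual coordinate ascent with the alternating direction multiplier method (SDCA-ADMM).
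For losses and regularizers made of a Lipschitz part and a part of two-sided quadratic growth, and a bounded solution set, we show that a local error bound is necessary and sufficient for global exponential convergence in expectation.
This covers the generalized lasso with squared, hinge or logistic loss.
It needs no strong convexity, and neither the global error bound nor the compact domains used in later analyses of randomized primal-dual methods.
The growth condition cannot be dropped: with a squared hinge loss, the expected error can be bounded below by an inverse polynomial.
We also determine the exact threshold for the mini-batch linearization parameter, for every number $K$ of sub-batches and every multiplier step below $8K$ times the original one.
Under the original assumptions, we replace the product of $K$ and the condition number of the structure matrix in the iteration bound by their sum.

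\noindent{\bf Keywords}: Stochastic Dual Coordinate Ascent, ADMM, Exponential Convergence, Error Bound, Step Size.
\end{abstract}

\section{Introduction}
This paper determines when SDCA-ADMM converges exponentially and how long its dual coordinate steps can be.
The method was introduced by \citet{Suzuki} for learning with structured regularization.
It splits the samples into $K$ sub-batches, reads one of them per iteration, and accesses the regularizer through a simple proximal operation.
Suzuki proved exponential convergence in expectation for smooth losses and a strongly convex regularizer, with one prescribed multiplier step.
He observed that the method seemed equally fast without strong convexity, and left the choice of the linearization parameter as future work.

For batch ADMM, strong convexity can be replaced by an error bound near the solutions \citep{HSZ}.
A local bound suffices there because the iterates stay in a bounded set.
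The iterates of a randomized primal-dual method can travel arbitrarily far with small probability, and these excursions enter the expected error.
Existing analyses therefore assume an error bound that is global, or that holds on a set containing all iterates \citep{LFP,ZZ,AFC}.
For piecewise linear-quadratic problems such as the lasso and the support vector machine, this is arranged by assuming compact domains.

In this paper, we control the excursions directly and obtain three improvements for the unmodified method.
First, under a growth condition satisfied by most standard losses and regularizers, the local error bound is equivalent to global exponential convergence in expectation (Theorem~\ref{th:main}).
Among finite piecewise linear-quadratic losses, the condition excludes exactly those for which this can fail (Theorem~\ref{th:slow}).
Second, convergence holds for every linearization parameter above an explicit threshold, provided the step for the regularizer is small enough.
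Below the threshold the method can diverge in mean square, even on a strongly convex quadratic problem (Theorem~\ref{th:sharp}).
Third, under Suzuki's assumptions we give an explicit rate with a better dependence on the structure matrix (Theorem~\ref{th:rate}).

\section{Structured Regularization and its Optimality Conditions}
Let $Z=[z_1,\dots,z_n]\in\Real^{p\times n}$ and $B\in\Real^{p\times d}$, and let $f_i$ and $\psi$ be closed proper convex functions. The problem is
\begin{equation}
\min_{w\in\Real^p}\ F_P(w):=\frac1n\sum_{i=1}^n f_i(z_i^\top w)+\psi(B^\top w).
\end{equation}
Put $g(x)=\sum_i f_i^*(x_i)$ and $\phi(y)=n\psi^*(y/n)$, so that $\phi^*=n\psi$.
The dual problem is to minimize $g(x)+\phi(y)$ subject to $Zx+By=0$.
For $\xi=(x,y,w)$, write $r=Zx+By$ and define
\[
\calT(\xi):=\big(\partial g(x)-Z^\top w,\ \partial\phi(y)-B^\top w,\ r\big),\qquad S:=\{\xi\mid 0\in\calT(\xi)\}.
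\]
We assume $S\neq\emptyset$. Then $S$ is the product of the dual and primal solution sets, and is closed and convex.
If $f_i$ and $\psi$ are finite and $F_P$ has a minimizer, the subdifferential sum rule gives $S\ne\emptyset$.

We use $\prox(t\,|\,F)=\arg\min_u\{\frac12\|u-t\|^2+F(u)\}$ and $\|x\|_H^2=x^\top Hx$. Matrix norms are spectral norms.

\section{The Method and its Parameters}
In this section, we recall the update rule and describe the parameters that our analysis allows.

\subsection{Update Rule}
Fix a partition $I_1,\dots,I_K$ of $\{1,\dots,n\}$ and positive parameters $\rho,\gamma,\eta_B,\eta_{Z,I}$. Set
\[
q:=1/K,\qquad \beta:=n\gamma,\qquad \tau:=1+\beta(1-q).
\]
One iteration of SDCA-ADMM \citep[Algorithm 1]{Suzuki} draws a sub-batch $I$ uniformly, independently of the past, and computes $\xi^+=\Phi_I(\xi)$ by
\begin{subequations}\label{eq:alg}
\begin{align}
y^+&=\prox\Big(y+\frac{B^\top(w-\rho r)}{\rho\eta_B}\ \Big|\ \frac{\phi}{\rho\eta_B}\Big),\\
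x_I^+&=\prox\Big(x_I+\frac{Z_I^\top\{w-\rho(Zx+By^+)\}}{\rho\eta_{Z,I}}\ \Big|\ \frac{\sum_{i\in I}f_i^*}{\rho\eta_{Z,I}}\Big),\label{eq:algx}\\
w^+&=w-\beta\rho\{r^+-(1-q)r\}.
\end{align}
\end{subequations}
The other coordinates of $x$ are unchanged, and $r^+=Zx^++By^+$. Each $\Phi_I$ is Lipschitz continuous.
We denote the iterates by $\xi^{(t)}$ and start them in $\Omega:=\dom g\times\dom\phi\times\Real^p$.
The origin belongs to $\Omega$ when $f_i$ and $\psi$ are bounded below.

\subsection{Admissible Parameters}
Suppose that
\begin{equation}\label{eq:eta}
\eta_{Z,I}\ge\alpha\|Z_I\|^2\quad(\forall I),\qquad \eta_B\ge\alpha_B\|B\|^2 .
\end{equation}
For a number $m\ge1$, which is used only in the analysis, define
\[
\varepsilon:=1-\beta(m-1)-\frac{\beta q}2,\quad \zeta:=\varepsilon-\frac{\beta q}2,\quad
X:=(2m-1)\alpha-m\tau,\quad \chi:=Km\max\{0,-\zeta\}.
\]
We call $(\beta,\alpha,\alpha_B)$, and any parameters satisfying \eqref{eq:eta} with it, {\it admissible} if for some $m\geq 1$
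\begin{subequations}\label{eq:adm}
\begin{align}
&\varepsilon>0,\qquad X>0,\label{eq:adm1}\\
&(2m-q)\alpha_B>m\tau-q+\frac q{2\varepsilon}+\frac{m^2(\tau-1)^2}{X},\label{eq:adm2}\\
&\alpha_B>1,\qquad \chi\Big(\frac1\alpha+\frac1{\alpha_B-1}\Big)<1.\label{eq:adm3}
\end{align}
\end{subequations}
There is no restriction on $\rho$. The range of $\alpha$ is governed by
\begin{equation}\label{eq:threshold}
\alpha^*(\beta,K):=\frac{\tau(2\tau+\beta/K)}{2(\tau+1)} .
\end{equation}

\begin{Lemma}\label{lem:adm}
{\rm(i)} If $0<\beta<2K$ and $\alpha>\alpha^*(\beta,K)$, then $(\beta,\alpha,\alpha_B)$ is admissible for all $\alpha_B$ above a bound depending only on $\beta,\alpha,K$.
{\rm(ii)} If $\beta=1/4$, $\alpha\ge16/21$ and $\alpha_B>1$, then $(\beta,\alpha,\alpha_B)$ is admissible for every $K$.
\end{Lemma}
\begin{proof}
(i) The number $\bar m:=1+1/\beta-q/2$ exceeds $1$. At $m=\bar m$ we have $\varepsilon=0$ and $X=(2\bar m-1)(\alpha-\alpha^*)$.
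Hence \eqref{eq:adm1} holds for $m$ slightly below $\bar m$.
Since $\tau=\varepsilon+\beta(m-q/2)>\beta(2m-1)/2$, we get $\alpha>m\tau/(2m-1)>m\beta/2\ge\chi$.
Thus \eqref{eq:adm2} and \eqref{eq:adm3} hold for large $\alpha_B$.

(ii) Take $m=4$. Then $\varepsilon=(2-q)/8$, $\chi=0$, $m\tau=5-q$, $m(\tau-1)=1-q$ and $X\ge1/3$.
Condition \eqref{eq:adm2} follows from $\alpha_B>1$ and
\[
(8-q)-(5-2q)-\frac{4q}{2-q}=\frac{(1-q)(6+q)}{2-q}\ge3(1-q)\ge\frac{(1-q)^2}{X}.\qedhere
\]
\end{proof}

Suzuki's theorem requires $\beta=1/4$, $\alpha>(3-q)/2$ and $\alpha_B>1$.
Part (ii) contains this range, and for large $K$ it almost doubles the permitted step in $x$ with the same $\gamma$ and $\eta_B$.

\section{Linear Convergence}\label{sec:conv}
In this section, we state the convergence theorems. We use one condition at infinity and one near the solutions.

Call a convex function $F:\Real^k\to\Real$ {\it balanced} if $F(u)=F^\circ(Pu)+\ell(u)$, where $P$ is an orthogonal projection, $\ell$ is convex and Lipschitz, and $F^\circ$ is a convex function on the range of $P$ with
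\[
c\|u\|^2-C\le F^\circ(u)\le C(1+\|u\|^2)\qquad\text{for some }c,C>0 .
\]

\begin{Assumption}\label{as:growth}
The functions $f_1,\dots,f_n,\psi$ are balanced, and $\arg\min F_P$ is nonempty and bounded.
\end{Assumption}

Every Lipschitz convex function is balanced, with $P=0$.
This includes the hinge, smoothed hinge, logistic, quantile and Huber losses, and every norm.
The squared loss, the expectile loss and the elastic net are also balanced.

\begin{Assumption}\label{as:eb}
Each point of $S$ has a neighborhood on which $\dist(\xi,S)\le C\,\dist(0,\calT(\xi))$ for some $C$.
\end{Assumption}

This local error bound is known as metric subregularity.
Its global version fails whenever the losses and the regularizer are Lipschitz and $S$ is bounded:
choosing $x_i\in\partial f_i(z_i^\top w)$ and $y\in\partial\phi^*(B^\top w)$ keeps $\dist(0,\calT(\xi))$ bounded as $\|w\|\to\infty$.
The local version is easy to verify. The following lemma is of a standard type, and we prove it in Appendix~\ref{app:aux}.

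\begin{Lemma}\label{lem:eb}
Assumption~\ref{as:eb} holds if $\psi$ is piecewise linear-quadratic (PLQ) and each $f_i$ is either PLQ or twice continuously differentiable with $f_i''>0$.
\end{Lemma}

Let $H$ be the diagonal matrix with $H_{ii}=\eta_{Z,I}$ for $i\in I$, and let $Q=\eta_B\mathrm I_d-B^\top B$.
For $\xi\in\Omega$, $\xi^*\in S$ and $m$ as in \eqref{eq:adm}, define
\begin{align*}
D(\xi;\xi^*):={}&g(x)+\phi(y)-g(x^*)-\phi(y^*)-\ip{w^*}{r},\\
V(\xi;\xi^*):={}&mD(\xi;\xi^*)+\frac\rho2\|x-x^*\|_H^2+\frac{\rho q}2\|y-y^*\|_Q^2\\
&+\frac1{2\beta\rho}\|w-w^*-\beta\rho(m-1)r\|^2+\frac{\rho m\zeta}2\|r\|^2,\\
R(\xi):={}&\min_{\xi^*\in S}V(\xi;\xi^*).
\end{align*}
We will see that $D\ge0$ and that $V-mD$ is a positive definite quadratic form in $\xi-\xi^*$.

\begin{Theorem}\label{th:main}
Suppose that the parameters are admissible and Assumption~\ref{as:growth} holds. Then the following are equivalent.
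\begin{itemize}
\item[\rm(a)] Assumption~\ref{as:eb} holds.
\item[\rm(b)] There is $\theta\in(0,1)$ such that, for every bounded $\Omega_0\subset\Omega$, there is $C$ with
\[
\EE\big[\dist(\xi^{(T)},S)+\dist(\xi^{(T)},S)^2\big]\le C\,\theta^T\sqrt{R(\xi^{(0)})}\qquad(\forall T\ge0,\ \forall\xi^{(0)}\in\Omega_0).
\]
\end{itemize}
In that case, $\EE[F_P(w^{(T)})]-\min F_P$ satisfies the same bound with another constant $C$.
\end{Theorem}

The proof is in Appendix~\ref{app:main}. The rate $\theta$ is independent of the starting point, but we do not give it in closed form.
By Lemma~\ref{lem:eb}, exponential convergence holds for any of the losses listed above with an $\ell_1$, fused or graph guided penalty, whenever the solution set is nonempty and bounded.
The loss need not be smooth, the solution need not be unique, and $B^\top$ need not be injective.
For group and trace norms, the theorem reduces the question to Assumption~\ref{as:eb}.

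Next, we return to the conditions of \citet{Suzuki}, under which the rate can be made explicit.

\begin{Assumption}\label{as:suzuki}
We have $S=\{x^*\}\times\mathcal Y^*\times\{w^*\}$ and $\sigma:=\sigma_{\min}(BB^\top)>0$.
There are $v,v_\psi,h>0$ such that, for all $i,x_i,y,u$, all $y^*\in\mathcal Y^*$, and some $\hat y\in\mathcal Y^*$ depending on $y$,
\begin{align*}
f_i^*(x_i)-f_i^*(x_i^*)&\ge z_i^\top w^*\,(x_i-x_i^*)+\tfrac v2(x_i-x_i^*)^2,\\
\psi^*(y/n)-\psi^*(\hat y/n)&\ge\ip{B^\top w^*}{(y-\hat y)/n}+\tfrac{v_\psi}2\|P_{\Ker(B)}(y-\hat y)/n\|^2,\\
\psi(u)-\psi(B^\top w^*)&\ge\ip{y^*/n}{u-B^\top w^*}+\tfrac h2\|u-B^\top w^*\|^2 .
\end{align*}
\end{Assumption}

\begin{Theorem}\label{th:rate}
Under Assumption~\ref{as:suzuki}, for all admissible parameters there is $\mu>0$ with
\[
\EE[R(\xi^{(T)})]\le(1-\mu)^TR(\xi^{(0)}).
\]
If $\gamma=\frac1{4n}$, $\eta_{Z,I}\ge\|Z_I\|^2$ and $\eta_B>\|B\|^2$, one can take $m=2$ and $\mu=1/(32\Gamma)$, where
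\[
\Gamma=K+\kappa+\frac{K}{\rho nh\sigma}+\rho\Big(\frac{K\eta_Z}{v}+\frac{\kappa\|Z\|^2}{v}+\frac{n\eta_B}{v_\psi}\Big),\qquad
\kappa=\frac{\eta_B}\sigma,\quad \eta_Z=\max_I\eta_{Z,I}.
\]
In this case $\EE[\|w^{(T)}-w^*\|^2]\le\rho(1-\mu)^TR(\xi^{(0)})$.
\end{Theorem}

The proof is in Appendix~\ref{app:rate}. Thus $O(\Gamma\log(1/\epsilon))$ iterations reduce $\EE[R]$ by a factor $\epsilon$.
Suppose that $B$ has a kernel, as it does for overlapping groups and graph guided penalties.
Then Suzuki's iteration bound contains the product $K\kappa$, where $\Gamma$ has $K+\kappa$.
For $K=n$ and $\rho=1$, the other terms of $\Gamma$ all occur in his bound.\footnote{For general $K$ and $\rho$, the arXiv version prints the terms involving $v_\psi$ and $\|Z\|^2$ with extra factors $K/n$ and $\rho K/n$. We do not claim these factors. The first is not attainable: if $\psi$ is quadratic with Hessian $\mathrm I_d/v_\psi$, each iteration multiplies $P_{\Ker(B)}(y-y^*)$ by exactly $(1+v_\psi/(n\rho\eta_B))^{-1}$.}

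\section{Related Works}
In this section, we compare our theorems with the closest results and identify the ideas that we borrow.

Apart from \citet{Suzuki}, the closest work is \citet{AFC}.
They prove linear convergence in expectation for the stochastic primal-dual hybrid gradient method (SPDHG) of \citet{CERS}, assuming metric subregularity on a set that contains all iterates almost surely.
For general PLQ problems they assume compact domains, as do \citet{LFP}.
Remark 4.5 of their January 2020 preprint names the lack of control over rare excursions as the reason.
\citet{ZZ} assume global strong metric subregularity.
Linear rates are also known for restarted methods, on linear programs \citep{LY} and under quadratic growth of a smoothed gap \citep{XL}.
Theorem~\ref{th:main} supplies the missing control for SDCA-ADMM, without restarts or projections.
Theorem~\ref{th:slow} shows that the compactness assumption cannot simply be deleted, for SDCA-ADMM or for SPDHG.

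The second line of work concerns step sizes.
For the deterministic linearized augmented Lagrangian method, \citet{HMY} found the threshold $(2+\beta)/4$, which equals $\alpha^*(\beta,1)$.
\citet{BUG} proved the corresponding tight bound for the Chambolle--Pock method.
Our parameter $m$ weights a decrease of function values, a device that also appears in their proof.
The randomized ADMM analysis of \citet{GXZ} uses positive semidefinite proximal terms, which corresponds to $\alpha\ge1$.
We do not know of an earlier determination of the threshold for SDCA-ADMM with $K>1$ and a general regularizer.

The third line obtains fast rates for strongly convex problems with other algorithms, such as SPDC \citep{ZX} and variance reduced ADMM \citep{ZK}.
Theorem~\ref{th:rate} concerns SDCA-ADMM only, and we make no claim of optimality among all algorithms.

Finally, two tools come from the theory of Markov chains.
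Exponentiating a process with negative drift and bounded increments is the method of \citet{Hajek}.
Taking the geometric mean of a locally contracting quantity and a drift function comes from the weak Harris theorem of \citet{HMS}.
Our contribution here is the drift function itself, constructed for a process whose increments need not be bounded.

\section{Counterexamples}
In this section, we show that the threshold \eqref{eq:threshold} and the growth condition are both needed.
The proofs are in Appendix~\ref{app:counter}.

\subsection{Parameters below the Threshold}

\begin{Theorem}\label{th:sharp}
Fix a partition into $K$ sub-batches, $\rho,\eta_B>0$, $0<\beta<2K$ and $0<\alpha<\alpha^*(\beta,K)$.
Let $Z=B=\mathrm I_n$, $\eta_{Z,I}=\alpha$, $w^*\ne0$, and
\[
f_i(s)=\frac{(s-w_i^*)^2}{2v},\qquad \psi(u)=\frac h2\|u-w^*\|^2 .
\]
For all sufficiently small $v,h>0$, the iterates started at the origin satisfy $\sup_T\EE[\|w^{(T)}-w^*\|^2]=\infty$.
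\end{Theorem}

This problem satisfies Assumptions~\ref{as:growth}--\ref{as:suzuki}.
Together with Lemma~\ref{lem:adm}, this shows that $\alpha^*$ is exactly the infimum of those $\alpha$ for which some $\alpha_B$ guarantees convergence in mean square, in either problem class of Section~\ref{sec:conv}.

As $K\to\infty$, the threshold tends to $(1+\beta)^2/(2+\beta)$, which is $25/36$ for $\beta=1/4$.
The experiments in \citet{Suzuki} use $\beta=1$ and $\alpha=1.1$.
Since $\alpha^*(1,K)\ge55/48>1.1$ for $K\ge3$, that choice can diverge in mean square.

\subsection{Losses with One-Sided Growth}
A finite PLQ loss is balanced unless it is strictly quadratic on one tail and affine on the other.
After a reflection and the addition of an affine function, every loss of the latter kind satisfies, for some $c,C>0$,
\begin{equation}\label{eq:onesided}
0\in\partial f(0),\qquad x\ge c\max\{s,0\}-C\quad(\forall s\in\Real,\ \forall x\in\partial f(s)).
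\end{equation}
The basic example is the squared hinge $f(s)=\max\{s,0\}^2/2$.

\begin{Theorem}\label{th:slow}
Let $n=K=3$, $B=\mathrm I_2$, $\psi=0$, $z_1=(1,0)^\top$, $z_2=(0,1)^\top$ and $z_3=(1,1)^\top$.
Let $f_1(s)=s^2/2$, let $f_2(s)=\max_{|x|\le1}(xs-x^2/2)$ be the Huber loss, and let $f_3$ be any finite convex PLQ function satisfying \eqref{eq:onesided}.
Then $w^*=0$ is the unique minimizer and Assumption~\ref{as:eb} holds.
For every choice of positive parameters, there is $C$ such that the iterates started at $(0,0,z_1)$ satisfy
\[
\mathrm P(\|w^{(T)}-w^*\|\ge1)\ge T^{-C}\qquad\text{for all large }T.
\]
The same holds for SPDHG with uniform sampling and any constant step sizes.
\end{Theorem}

With the squared hinge, all three losses are smooth and $F_P$ is strongly convex near $w^*$.
So no condition that concerns only a neighborhood of the solution can replace Assumption~\ref{as:growth}.

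\section{Conclusion}
We showed that, for balanced problems with a bounded solution set, SDCA-ADMM converges exponentially in expectation exactly when a local error bound holds.
We identified the PLQ losses for which this fails, found the threshold for $\eta_{Z,I}$, and improved the explicit rate under the original assumptions.

The threshold is exact when $\eta_B$ may be chosen freely. For a prescribed $\eta_B$, our conditions are only sufficient.
The exact joint range of $(\eta_{Z,I},\eta_B)$ and the case $\beta\ge2K$ remain open.

\appendix

\section{Appendix: Proof of Theorem~\ref{th:main}}\label{app:main}
Dividing $g$, $\phi$ and $w$ by $\rho$ turns \eqref{eq:alg} into the same iteration with $\rho=1$.
This preserves all assumptions, divides $V$ by $\rho$, and replaces $(v,v_\psi,h)$ by $(v/\rho,v_\psi/\rho,\rho h)$.
We therefore take $\rho=1$ in all appendices.
In one-step formulas, $\EE$ is the expectation over $I$ for a fixed $\xi\in\Omega$.
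The positive constants $c,C$ may change from line to line and do not depend on $\xi$.

Let $\hat x$ be the vector obtained by applying \eqref{eq:algx} to all sub-batches. Put
\[
\delta_x=\hat x-x,\quad \delta_y=y^+-y,\quad \Delta=x^+-x,\quad a=Z\Delta,\quad b=B\delta_y,
\]
and $\Res^2=\|r\|^2+\|\delta_x\|^2+\|\delta_y\|^2$.
Then $r^+=r+a+b$, $\EE\Delta=q\delta_x$ and $\EE\|\Delta\|_H^2=q\|\delta_x\|_H^2$. The update rule says that
\begin{equation}\label{eq:opt}
\begin{split}
&s_x:=Z^\top(w-r-b)-H\delta_x\in\partial g(\hat x),\qquad s_y:=B^\top(w-r)-\eta_B\delta_y\in\partial\phi(y^+),\\
&w^+=w-\beta(qr+a+b).
\end{split}
\end{equation}
Steps 1 and 2 use only convexity and admissibility.

\medskip\noindent{\it Step 1 (A weighted one-step inequality)}:
Fix $\xi^*\in S$ and let $e_x=x-x^*$, $e_y=y-y^*$ and $u=w-r-w^*$. We have $D=D_g+D_\phi$, where
\[
D_g(x)=g(x)-g(x^*)-\ip{Z^\top w^*}{e_x}\ge0,\qquad D_\phi(y)=\phi(y)-\phi(y^*)-\ip{B^\top w^*}{e_y}\ge0 .
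\]
Convexity gives
\[
D_g(\hat x)\le\ip{s_x-Z^\top w^*}{e_x+\delta_x},\qquad D_g(\hat x)-D_g(x)\le\ip{s_x-Z^\top w^*}{\delta_x}.
\]
Add these with weights $q$ and $q(m-1)$.
By separability, $\EE D_g(x^+)-D_g(x)=q\{D_g(\hat x)-D_g(x)\}$. Therefore
\begin{align}
m\{\EE D_g(x^+)-D_g(x)\}+qD_g(x)\le\EE\Big[&\ip{u-b}{qZe_x+ma}-(m-\tfrac12)\|\Delta\|_H^2\notag\\
&+\tfrac12\big(\|e_x\|_H^2-\|e_x^+\|_H^2\big)\Big].\label{eq:xpart}
\end{align}
Next, let $D^*:=\phi^*(s_y)-\phi^*(B^\top w^*)-\ip{y^*}{s_y-B^\top w^*}\ge0$. Fenchel's equality and convexity give
\[
D_\phi(y^+)+D^*=\ip{s_y-B^\top w^*}{e_y+\delta_y},\qquad D_\phi(y^+)-D_\phi(y)\le\ip{s_y-B^\top w^*}{\delta_y}.
\]
Adding these with weights $q$ and $m-q$, we obtain
\begin{align}
m\{D_\phi(y^+)-D_\phi(y)\}+qD_\phi(y)+qD^*\le{}&\ip{u}{qBe_y+mb}-(m-\tfrac q2)\eta_B\|\delta_y\|^2\notag\\
&+\tfrac{q\eta_B}2\big(\|e_y\|^2-\|e_y^+\|^2\big).\label{eq:ypart}
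\end{align}

\medskip\noindent{\it Step 2 (Collecting the cross terms)}:
Let $k=qr+m(a+b)$. Since $Ze_x=r-Be_y$, the inner products in \eqref{eq:xpart} and \eqref{eq:ypart} sum to
\[
\ip uk-q\ip br-m\ip ab+\tfrac q2\big(\|Be_y^+\|^2-\|Be_y\|^2-\|b\|^2\big).
\]
Let $\omega=w-w^*-\beta(m-1)r$. Then $\omega^+=\omega-\beta k$ and $u=\omega-(\varepsilon+\beta q/2)r$. Hence
\begin{align*}
\ip uk-\frac{\|\omega\|^2-\|\omega^+\|^2}{2\beta}
&=\frac\beta2\|k\|^2-\Big(\varepsilon+\frac{\beta q}2\Big)\ip rk\\
&=-q\varepsilon\|r\|^2-m\zeta\ip r{a+b}+\frac{\beta m^2}2\|a+b\|^2\\
&=-q\varepsilon\|r\|^2+\frac{m\zeta}2\big(\|r\|^2-\|r^+\|^2\big)+\frac{m\tau}2\|a+b\|^2,
\end{align*}
where the last line uses $\zeta+\beta m=\tau$. The sum of \eqref{eq:xpart} and \eqref{eq:ypart} now reads
\begin{equation}\label{eq:basic}
\EE V(\xi^+;\xi^*)\le V(\xi;\xi^*)-qD-qD^*-\tfrac12\EE[G],
\end{equation}
where
\begin{align}
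G={}&2q\varepsilon\|r\|^2+2q\ip br+(q-m\tau)\|b\|^2-m\tau\|a\|^2-2m(\tau-1)\ip ab\notag\\
&+(2m-1)\|\Delta\|_H^2+(2m-q)\eta_B\|\delta_y\|^2 .\label{eq:G}
\end{align}
By \eqref{eq:eta}, $\|\Delta\|_H^2\ge\alpha\|a\|^2$ and $\eta_B\|\delta_y\|^2\ge\alpha_B\|b\|^2$.
So $G$ is at least the quadratic form in $(r,b,a)$ with matrix
\[
\begin{pmatrix}2q\varepsilon&q&0\\ q&(2m-q)\alpha_B+q-m\tau&-m(\tau-1)\\ 0&-m(\tau-1)&X\end{pmatrix}.
\]
This matrix is positive definite by \eqref{eq:adm1} and \eqref{eq:adm2}.
It stays so when $\alpha$ and $\alpha_B$ are slightly decreased, so a fixed fraction of the last two terms of \eqref{eq:G} can be kept. We conclude that
\begin{equation}\label{eq:descent}
\EE V(\xi^+;\xi^*)\le V(\xi;\xi^*)-qD-qD^*-c\,\Res^2 .
\end{equation}

We now check that $V-mD$ is positive definite.
We have $\|Ze_x\|^2\le(K/\alpha)\|e_x\|_H^2$ and $\|Be_y\|^2\le\|e_y\|_Q^2/(\alpha_B-1)$. By the Cauchy--Schwarz inequality,
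\[
\|r\|^2\le K\Big(\frac1\alpha+\frac1{\alpha_B-1}\Big)\big(\|e_x\|_H^2+q\|e_y\|_Q^2\big).
\]
Since $H,Q\succ0$, condition \eqref{eq:adm3} gives the claim.
As $g(x^*)+\phi(y^*)$ is constant on $S$, the function $V(\xi;\cdot)$ is continuous and coercive on $S$.
Thus the minimum defining $R$ is attained, and
\begin{equation}\label{eq:super}
R(\xi)\ge c\,\dist(\xi,S)^2,\qquad \EE R(\xi^+)\le R(\xi).
\end{equation}

\medskip\noindent{\it Step 3 (Contraction on bounded sets)}:
Suppose that Assumption~\ref{as:eb} holds. Then the error bound holds on every bounded set.
Otherwise there would be a bounded sequence with $\dist(\xi_j,S)>j\,\dist(0,\calT(\xi_j))$.
Its cluster points lie in $S$ because $\calT$ has a closed graph, and this contradicts the assumption.

Let $\xi$ range over a bounded set $\Omega_0\subset\Omega$, on which the constants of this step may depend.
Then $\hat\xi=(\hat x,y^+,w)$ is bounded, and by \eqref{eq:opt} the set $\calT(\hat\xi)$ contains
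\[
\big(-Z^\top(r+b)-H\delta_x,\ -B^\top r-\eta_B\delta_y,\ r+b+Z\delta_x\big).
\]
Hence $\dist(\xi,S)\le\|\xi-\hat\xi\|+\dist(\hat\xi,S)\le C\,\Res$.

Let $\xi^*$ attain $R(\xi)$, and let $\bar\xi$ be the point of $S$ nearest to $\xi$.
Both lie within $C\sqrt{R(\xi)}$ of $\xi$, and $D(\xi;\bar\xi)-D(\xi;\xi^*)=\ip{w^*-\bar w}r$. Therefore
\[
R(\xi)\le V(\xi;\bar\xi)\le mD(\xi;\xi^*)+C\sqrt{R(\xi)}\,\|r\|+C\,\Res^2 .
\]
Young's inequality yields $R(\xi)\le C\{D(\xi;\xi^*)+\Res^2\}$. By \eqref{eq:descent}, there is $\mu(\Omega_0)\in(0,1)$ with
\begin{equation}\label{eq:local}
\EE R(\xi^+)\le(1-\mu(\Omega_0))R(\xi)\qquad(\xi\in\Omega_0).
\end{equation}

\medskip\noindent{\it Step 4 (Directions of quadratic growth)}:
By Assumption~\ref{as:growth}, write $f_i=f_i^\circ(P_i\,\cdot)+\ell_i$ with $P_i\in\{0,1\}$, and $\phi^*=\psi^\circ(P\,\cdot)+\ell_0$.
The {\it core problem} is obtained by deleting $\ell_0,\dots,\ell_n$.
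We mark its quantities with $\circ$ and use the same parameters for it. Define
\begin{align*}
N&=\{\nu\in\Real^p\mid P_iz_i^\top\nu=0\ (\forall i),\ PB^\top\nu=0\},\\
\calM&=\{(x,y,w)\mid x_i=P_ix_i\ (\forall i),\ y=Py,\ w\perp N\}.
\end{align*}
Let $P_N$ and $\Pi$ be the orthogonal projections onto $N$ and $\calM$.
We write $O(1)$ for vectors bounded uniformly over $\xi\in\Omega$ and $I$.

We need two facts about a balanced function $F=F^\circ(P\,\cdot)+\ell$.
First, if $F^*(y)<\infty$, then testing the supremum on $\Ker(P)$ gives $\|y-Py\|\le\mathrm{Lip}(\ell)$. It follows that
\begin{equation}\label{eq:split}
\xi=\Pi\xi+(0,0,P_Nw)+O(1),\qquad P_NZx=O(1),\qquad P_NBy=O(1).
\end{equation}
Second, $y=\prox(t\,|\,F^*/\eta)$ means $y\in\partial F(\eta(t-y))$.
By the sum rule, $y=\pi+\prox(t-\pi\,|\,(F^\circ(P\,\cdot))^*/\eta)$ for some subgradient $\pi$ of $\ell$.
Thus $\Phi_I(\xi)=\Phi_I^\circ(\xi)+O(1)$.

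The conjugate of $F^\circ(P\,\cdot)$ is infinite off the range of $P$. Its proximal map takes values in that range and depends only on $Pt$.
Hence $\Phi_I^\circ$ maps $\calM$ into itself and commutes with adding $(0,0,\nu)$ for $\nu\in N$.
Since $\Phi_I^\circ$ is Lipschitz, \eqref{eq:split} gives $\xi^+=\Phi_I^\circ(\Pi\xi)+(0,0,P_Nw)+O(1)$ for every $I$. In particular,
\begin{equation}\label{eq:perturb}
\Pi\xi^+=\Phi_I^\circ(\Pi\xi)+O(1),\qquad \Res\le C(1+\|\Pi\xi\|).
\end{equation}

The core objective is constant along $N$ and coercive on $N^\perp$. So the core problem has a primal-dual solution $\xi^\circ\in\calM$.
On the ranges of their projections, the core conjugates also have two-sided quadratic bounds.
By convexity, their subgradients along these ranges grow at most linearly.
For $\xi\in\calM$, this gives $D^\circ(\xi;\xi^\circ)\ge c(\|x\|^2+\|y\|^2)-C$ and, by \eqref{eq:opt} for the core problem,
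\[
\sum_i|P_iz_i^\top w|+\|PB^\top w\|\le C(1+\|x\|+\|y\|+\Res^\circ).
\]
The left side is a norm of $w\in N^\perp$. Thus \eqref{eq:descent} for the core problem implies
\[
\EE V^\circ(\Phi_I^\circ(\xi);\xi^\circ)\le V^\circ(\xi;\xi^\circ)-c\|\xi\|^2+C\qquad(\xi\in\calM).
\]
For $\xi\in\Omega$, set $U(\xi)=V^\circ(\Pi\xi;\xi^\circ)\ge0$. Then $c\|\Pi\xi\|^2-C\le U\le C(1+\|\Pi\xi\|^2)$.
On the ball of radius $t$ in $\calM$, the function $V^\circ(\cdot\,;\xi^\circ)$ is $C(1+t)$-Lipschitz.
By \eqref{eq:perturb}, there is $\mu_0\in(0,1)$ with
\begin{equation}\label{eq:U}
\EE U^+\le U-c\|\Pi\xi\|^2+C(1+\|\Pi\xi\|)\le(1-\mu_0)U+C .
\end{equation}
Here and below, $U^+=U(\xi^+)$, and similarly for other functions of $\xi$.

\medskip\noindent{\it Step 5 (Directions of linear growth)}:
Define $\nu=P_N(w+\beta(1-q)By)=P_Nw+O(1)$. By \eqref{eq:opt} and \eqref{eq:split},
\begin{equation}\label{eq:nu}
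\nu^+-\nu=-\beta P_N(qZx+a+qBy^+)=O(1),\qquad \EE[\nu^+-\nu]=-\beta qP_N(Z\hat x+By^+).
\end{equation}
We have $\hat x_i\in\partial f_i(s_{x,i})$ and $y^+\in\partial\phi^*(s_y)$.
The core parts of these subgradients are orthogonal to $z_i^\top\nu$ and $B^\top\nu$, because $\nu\in N$. Hence
\[
\ip\nu{Z\hat x+By^+}=\sum_{i=1}^n\pi_iz_i^\top\nu+\ip{\pi_0}{B^\top\nu},\qquad \pi_i\in\partial\ell_i(s_{x,i}),\quad \pi_0\in\partial\ell_0(s_y).
\]
If $\ell$ is convex and Lipschitz and $\pi\in\partial\ell(s)$, then for every $t$,
\[
\ip\pi t\ge\ell(s)-\ell(s-t)\ge\ell(t)-\ell(0)-2\,\mathrm{Lip}(\ell)\|s-t\| .
\]
By \eqref{eq:opt} and \eqref{eq:perturb}, $\|s_x-Z^\top\nu\|+\|s_y-B^\top\nu\|\le C(1+\|\Pi\xi\|)\le C(1+U)$. Therefore
\[
\ip\nu{Z\hat x+By^+}\ge n\{F_P(\nu)-F_P(0)\}-C(1+U)\ge c\|\nu\|-C(1+U).
\]
The last inequality holds because a finite convex function with a nonempty bounded set of minimizers grows at least linearly.
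Let $L=\sqrt{1+\|\nu\|^2}$. From $L^+\le L+(\|\nu^+\|^2-\|\nu\|^2)/(2L)$ and \eqref{eq:nu}, we obtain, for some $c_1>0$,
\begin{equation}\label{eq:L}
|L^+-L|\le C,\qquad \EE L^+\le L-c_1+C(1+U)/L .
\end{equation}

\medskip\noindent{\it Step 6 (A global drift function)}:
We use $e^t\le1+t+t^2$ for $|t|\le1$. For a small fixed $\lambda>0$, \eqref{eq:U} and \eqref{eq:L} give
\begin{align}
\EE[e^{\lambda L^+}]&\le e^{\lambda L}\{1-\lambda c_1/2+C_1(1+U)/L\},\label{eq:exp1}\\
\EE[e^{\lambda L^+}U^+]&\le e^{\lambda L}\{(1-\mu_0/2)U+C_1\}.\label{eq:exp2}
\end{align}
Set $A=\max\{1,4C_1/(\lambda c_1)\}$, $2\mu_1=\min\{\lambda c_1/4,\mu_0/2\}$, and
\[
W:=e^{\lambda L}(A+U).
\]
Adding $A$ times \eqref{eq:exp1} to \eqref{eq:exp2} gives $\EE W^+\le(1-2\mu_1+AC_1/L)W$.
This is at most $(1-\mu_1)W$ when $L\ge AC_1/\mu_1$.
For smaller $L$, the term $Ae^{\lambda L^+}$ is bounded and we use \eqref{eq:exp2} alone. Hence, on all of $\Omega$,
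\begin{equation}\label{eq:W}
\EE W^+\le(1-\mu_1)W+C_2 .
\end{equation}
Moreover, $1+\|\xi\|^2\le CW$ by \eqref{eq:split}, and $W$ is bounded on bounded sets.

\medskip\noindent{\it Step 7 (From {\rm(a)} to {\rm(b)})}:
Let $W_0=2C_2/\mu_1$. The set $\{W\le W_0\}$ is bounded. Let $\mu_2$ be its constant in \eqref{eq:local}, and put $J=W+C_2/\mu_2$.
By the Cauchy--Schwarz inequality, $\EE\sqrt{R^+J^+}\le\sqrt{\EE R^+\,\EE J^+}$.

If $W\le W_0$, then $\EE R^+\le(1-\mu_2)R$ and $\EE J^+\le J+C_2\le(1+\mu_2)J$.
If $W>W_0$, then $\EE R^+\le R$ by \eqref{eq:super}, and \eqref{eq:W} gives
\[
\EE J^+\le J-\frac{\mu_1}2W\le(1-\mu_3)J,\qquad \mu_3:=\frac{\mu_1W_0}{2(W_0+C_2/\mu_2)} .
\]
In both cases $\EE\sqrt{R^+J^+}\le\theta\sqrt{RJ}$, where $\theta^2=\max\{1-\mu_2^2,1-\mu_3\}<1$.
We also have $\dist(\xi,S)\{1+\dist(\xi,S)\}\le C\sqrt{RJ}$. Iterating proves (b).

The subgradients of $F_P$ grow at most linearly and its solution set is bounded.
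So $F_P(w)-\min F_P\le C\,\dist(\xi,S)\{1+\dist(\xi,S)\}$, which gives the bound on the objective.

\medskip\noindent{\it Step 8 (From {\rm(b)} to {\rm(a)})}:
Let $\xi$ lie in a bounded set and let $\pi=(\pi_x,\pi_y,r)\in\calT(\xi)$. Then $\xi\in\Omega$.
We have $y=\prox(y+(B^\top w+\pi_y)/\eta_B\,|\,\phi/\eta_B)$, and likewise for $x$.
Since proximal maps are nonexpansive, $\|\Phi_I(\xi)-\xi\|\le C\|\pi\|$ for every $I$.
The maps $\Phi_I$ are Lipschitz, so by induction the iterates started at $\xi$ satisfy $\|\xi^{(T)}-\xi\|\le C_T\|\pi\|$.

For the nearest point $\bar\xi\in S$, convexity gives
\[
D(\xi;\bar\xi)\le\ip{\pi_x+Z^\top(w-\bar w)}{x-\bar x}+\ip{\pi_y+B^\top(w-\bar w)}{y-\bar y}=\ip\pi{\xi-\bar\xi}.
\]
Thus $\sqrt{R(\xi)}\le C\{\|\pi\|+\dist(\xi,S)\}$, and (b) implies
\[
\dist(\xi,S)\le C_T\|\pi\|+C\theta^T\{\|\pi\|+\dist(\xi,S)\}.
\]
Fixing $T$ with $C\theta^T\le1/2$ proves (a). \qed

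\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}
Under Assumption~\ref{as:suzuki}, $D$ does not depend on $y^*$.
With $e_y=y-\hat y$, the assumption gives $D\ge\frac v2\|e_x\|^2$ and $D\ge\frac{v_\psi}{2n}\|P_{\Ker(B)}e_y\|^2$.
For every choice of $y^*$, it also gives $D^*\ge\frac{nh}2\|B^\top u-\eta_B\delta_y\|^2$.
Using $Be_y=r-Ze_x$, we obtain
\begin{equation}\label{eq:three}
\begin{split}
&\|e_x\|^2\le\frac{2D}v,\qquad \|e_y\|^2\le\frac{2nD}{v_\psi}+\frac{2\|r\|^2}\sigma+\frac{4\|Z\|^2D}{v\sigma},\\
&\|u\|^2\le\frac{4D^*}{nh\sigma}+2\kappa\eta_B\|\delta_y\|^2 .
\end{split}
\end{equation}
Hence $R(\xi)\le V(\xi;(x^*,\hat y,w^*))\le C(D+D^*+\Res^2)$.
Applying \eqref{eq:descent} at the point that attains $R(\xi)$ proves the first assertion.

Now let $\beta=1/4$, $\alpha=1$, $\alpha_B=\eta_B/\|B\|^2>1$ and $m=2$.
Then $\varepsilon\ge5/8$, $\zeta\in[1/2,3/4]$, $X\ge1/2$ and $2\tau=2+(1-q)/2$.
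The right side of \eqref{eq:adm2} is at most $3-q$, so \eqref{eq:adm} holds. In \eqref{eq:G}, we use
\[
2q\varepsilon\|r\|^2+2q\ip br+q\|b\|^2\ge\tfrac q4\|r\|^2,\qquad \ip ab\le\|b\|^2+\tfrac14\|a\|^2,
\]
together with $\|a\|^2\le\|\Delta\|_H^2$ and $\|b\|^2\le\eta_B\|\delta_y\|^2$.
This gives $G\ge\frac q4\|r\|^2+\frac12\eta_B\|\delta_y\|^2$. By \eqref{eq:basic},
\[
R-\EE R^+\ge\mathcal E:=qD+qD^*+\tfrac q8\|r\|^2+\tfrac14\eta_B\|\delta_y\|^2 .
\]
Since $\omega=u+\frac34r$, we have $\|\omega\|^2/(2\beta)+\zeta\|r\|^2\le4\|u\|^2+3\|r\|^2$. Therefore \eqref{eq:three} gives
\begin{align*}
R\le{}&\Big(2+\frac{\eta_Z}v+\frac{qn\eta_B}{v_\psi}+\frac{2q\kappa\|Z\|^2}v\Big)D+\frac{16D^*}{nh\sigma}+(3+q\kappa)\|r\|^2+8\kappa\eta_B\|\delta_y\|^2
\le32\,\Gamma\,\mathcal E .
\end{align*}
Finally, $\|w-w^*\|^2=\|\omega+r/4\|^2\le2\|\omega\|^2+\|r\|^2/8\le R$. Restoring $\rho$ completes the proof. \qed

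\section{Proofs of Theorems~\ref{th:sharp} and \ref{th:slow}}\label{app:counter}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The solution is $(0,0,w^*)$. We write $w$ for $w-w^*$, so the starting point is $(0,0,-w^*)$. With $r=x+y$, the update is linear:
\begin{equation}\label{eq:linear}
y^+=\frac{nh(\eta_By+w-r)}{1+nh\eta_B},\qquad \hat x=\frac{\alpha x+w-x-y^+}{\alpha+v},\qquad w^+=w-\beta\{r^+-(1-q)r\}.
\end{equation}

First take $v=h=0$. This is the iteration for $g=0$ and $\phi$ the indicator function of $\{0\}$.
Let $V_0(x,w)=V((x,0,w);0)$ with $m=\bar m$ from Lemma~\ref{lem:adm}, so that $\varepsilon=0$ and $X<0$.
For $y=0$, every inequality in Step 1 is an equality, and hence so is \eqref{eq:basic}. Since $b=0$ and $\delta_x=(w-x)/\alpha$,
\[
\EE V_0(x^+,w^+)-V_0(x,w)=\frac{q|X|}{2\alpha^2}\|w-x\|^2 .
\]
If $w=x$, then $w^+-x^+=-\beta qx$.
So the expected increase of $V_0$ over two steps is a positive definite form on the subspace $y=0$.

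Put $\widetilde V(\xi)=V_0(x,w)-M\|y\|^2$. From any starting point, $y^{(1)}=y^{(2)}=0$. Hence, for large $M$, the quadratic form
\[
\xi^{(0)}\mapsto\EE\widetilde V(\xi^{(2)})-\widetilde V(\xi^{(0)})
\]
is positive definite on the whole space.
The coefficients in \eqref{eq:linear} are continuous in $(v,h)$, so this remains true, with the same $\widetilde V$, for all small $v,h>0$.
As $\widetilde V(\xi)\le C\|\xi\|^2$, we get $\EE\widetilde V(\xi^{(2)})\ge(1+c)\widetilde V(\xi^{(0)})$ for every $\xi^{(0)}$. From our starting point,
\[
\EE\widetilde V(\xi^{(2t)})\ge(1+c)^t\,\|w^*\|^2/(2\beta)\to\infty .
\]
Thus $\xi^{(t)}$ is unbounded in $L^2$.

If $w^{(t)}$ were bounded in $L^2$, the third equation of \eqref{eq:linear} would bound $r^{(t)}$, since $1-q<1$.
The first would then bound $y^{(t)}$, and hence $x^{(t)}=r^{(t)}-y^{(t)}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slow}]
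All three losses are minimized at $0$, and $f_1,f_2$ only there. So $w^*=0$ is the unique minimizer. Lemma~\ref{lem:eb} gives Assumption~\ref{as:eb}.

Since $\psi=0$, we have $y=0$ throughout. The vector $u=w-r$ satisfies
\begin{equation}\label{eq:ratchet}
u^++\tau r^+=u+\tau r-\beta qr^+ .
\end{equation}
For $\beta=K$, this reads $u^+=u-Z\{x^++K(x^+-x)\}$. Together with \eqref{eq:algx}, it is SPDHG with primal variable $u$.
It therefore suffices to prove the lower bound for both $u$ and $w$.

{\it Producing a large iterate.}
Call a {\it round} one draw of sample $1$ followed by $j-1$ draws of sample $2$.
Until sample $3$ is drawn, $x_2$, $x_3$ and $u_2$ remain zero.
Let $\eta=\eta_{Z,\{1\}}$, and let $v>0$ be the curvature of the normalized $f_1^*$. A round maps $(x_1,u_1)$ linearly to
\[
x_1'=\frac{\eta x_1+u_1}{\eta+v},\qquad u_1'=u_1+\tau x_1-(\tau+j\beta q)x_1' .
\]
The determinant is $(\eta-\tau)/(\eta+v)$, and the trace tends to $-\infty$ as $j\to\infty$.
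Fix $j$ so large that the eigenvalues satisfy $\Lambda_1<-2$ and $|\Lambda_2|<1$, and that the first round, which starts from $x_1=0$, increases $|u_1|$.
After $k$ rounds, $u_1=A_1\Lambda_1^k+A_2\Lambda_2^k$, and the last requirement forces $A_1\ne0$.
Hence $u_1\ge c2^k$ for all large $k$ of one parity.

Now draw sample $3$. The new $x_3$ belongs to $\partial f_3(u_1-\eta_{Z,\{3\}}x_3)$, so \eqref{eq:onesided} gives $x_3\ge c2^k$ for large $k$.
By \eqref{eq:ratchet}, the second coordinate of $u+\tau r$ becomes $-\beta qx_3\le-c2^k$.

{\it The slow return.}
Whatever is drawn afterwards, $r_2=x_2+x_3\ge-C$, by \eqref{eq:onesided} and $|x_2|\le1$.
By \eqref{eq:ratchet}, the second coordinate of $u+\tau r$ then increases by at most $C$ per iteration.
Since $\tau\ge1$ and $w=u+r$, both $u_2^{(T)}$ and $w_2^{(T)}$ are at most $-c2^k+CT$ for $T\ge kj+1$.

Given a large $T$, choose $k=\log_2T+O(1)$ of the right parity so that this bound is at most $-T$.
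Then $kj+1\le T$, and the prescribed draws have probability $3^{-(kj+1)}\ge T^{-C}$.
Undoing the normalization multiplies $u$ and $w$ by $\rho$, and $\rho T\ge1$ for large $T$.
\end{proof}

\section{Auxiliary Lemma}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:eb}]
Suppose first that all functions are PLQ.
Their conjugates are PLQ, and the graphs of their subdifferentials are finite unions of polyhedra \citep[Theorem 11.14 and Proposition 12.30]{RW}.
The same is then true of the graph of $\calT$.
For such a map, \citet[Proposition 1]{Rob} gives $C,c>0$ with $\dist(\xi,S)\le C\,\dist(0,\calT(\xi))$ whenever $\dist(0,\calT(\xi))<c$.
On a bounded neighborhood, the remaining points are covered by enlarging $C$.

In general, fix $\xi^*\in S$. Replace each $f_i$ that is not PLQ by its second order Taylor polynomial $\tilde f_i$ at $z_i^\top w^*$.
Let $\widetilde\calT$ and $\widetilde S$ belong to this PLQ problem.
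Both $S$ and $\widetilde S$ are product sets containing $\xi^*$.
For each replaced index, strict convexity and differentiability force $z_i^\top w=z_i^\top w^*$ and $x_i=x_i^*$ on both sets.
Hence $S=\widetilde S$, and $|x_i-x_i^*|\le\dist(\xi,S)$ for every $\xi$.
By the inverse function theorem, $(f_i^*)'(x_i)-(\tilde f_i^*)'(x_i)=o(|x_i-x_i^*|)$. As $\xi\to\xi^*$, we obtain
\[
\dist(\xi,S)\le C\,\dist(0,\widetilde\calT(\xi))\le C\,\dist(0,\calT(\xi))+o(\dist(\xi,S)).
\]
The last term is absorbed by the left side in a small neighborhood of $\xi^*$.
\end{proof}

\end{document}
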